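# On Rényi's axioms for quantum divergences: data processing and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi's axioms determine the classical divergence of each order $\alpha>0$, and thereby imply the data-processing inequality. Their quantum version, formulated by Müller-Lennert, Dupuis, Szehr, Fehr and Tomamichel, does neither. We identify what is missing, for finite-dimensional systems. First, a functional obeying the algebraic axioms satisfies data processing if and only if it is non-increasing in its second argument and quasi-convex in its first. For $\alpha<1$, monotonicity of the underlying trace functional in both arguments already suffices. Second, among these data-processing functionals we find all that are continuous along every sequence along which the measured divergence is continuous. They are the sandwiched divergence for $\alpha>1$, Umegaki's relative entropy for $\alpha=1$, and the $\alpha$-$z$ divergences with $\max\{\alpha,1-\alpha\}\le z<\infty$ for $\alpha<1$. Each of the others is unbounded on pairs of qubit states whose measured divergence is arbitrarily small.

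## I. Introduction

Rényi [1] derived his divergences from a short list of requirements. On probability distributions these leave one solution for each order $\alpha$. The data-processing inequality need not be assumed, because every solution satisfies it.

Müller-Lennert *et al.* [2] carried the requirements over to operators when they introduced the sandwiched divergence, which was found independently in [3]. They noted two difficulties: the axioms no longer fix the ordering of the operators, and it was unclear whether they still imply data processing. Both difficulties turned out to be real. The $\alpha$-$z$ family [4] contains solutions that violate data processing. The solutions that obey it form a very large family, recently described on faithful states by Roy [5] through limits of complex interpolation formulas.

We show that Rényi's theorem can nevertheless be restored in finite dimensions. Consider functionals that are unitarily invariant, normalized and additive, and that obey Rényi's mean rule with a positive order.

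- *Data processing* is equivalent to two properties that each involve only one argument: monotonicity in $\sigma$ and quasi-convexity in $\rho$. Below order one it is equivalent to a pure order condition.
- *Uniqueness for $\alpha\ge1$.* Given data processing, only the sandwiched divergence, or Umegaki's relative entropy at $\alpha=1$, has no discontinuities beyond those of the measured divergence.
- *Classification for $\alpha<1$.* The same requirements leave exactly one free parameter, the parameter $z$ of [4].

The proofs rest on one observation. Up to reversible operations, $n$ copies of a pair of states, *and of any channel acting on them*, fit into a space of dimension polynomial in $n$. Hence errors of size $O(\log d)$ in dimension $d$ can be removed, both from identities and from the data-processing inequality itself.

*Related work:* The closest results are those of Roy [5], which build on the integral representation of Haapasalo [6]. They assume data processing and concern faithful states, whereas our uniqueness theorem is decided by the behaviour near singular states. Roy also characterizes matrix-valued means by an order condition; our Theorem 1 concerns scalar functionals. Verhagen, Tomamichel and Haapasalo [7] showed that the $\alpha$-$z$ family governs direct sums of pairs of pure states. The first step of our Proposition 11 reproduces part of their analysis, and the passage to arbitrary mixed pairs is the new step.

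Perry, Vrana and Werner [8] characterize the sandwiched divergence for $\alpha>1$ by monotonicity under relative submajorization, a stronger requirement than data processing. Umegaki's relative entropy has been characterized through asymptotic continuity [9] and superadditivity [10]; see [11, 12] for recent alternatives. Our additional hypothesis involves a single qubit.

The use of Schur–Weyl duality to make dimension factors negligible goes back to Hayashi [13] and is akin to the pinching method [14, 15]. We also borrow the eigenvector expansion of Nussbaum and Szkoła [16], the reduction to pure first arguments [17], and the viewpoint of monotone additive statistics [18].

*Outline:* Section II sets out the axioms. Section III states the results, and Section IV contains the proofs.

## II. Rényi's Axioms for Operators

### 1. The algebraic axioms

Hilbert spaces are finite-dimensional, logarithms are natural, and negative powers are taken on the support. A *divergence* is a real function $D(\rho\|\sigma)$ of operators $\rho,\sigma\ge0$ with $\rho\neq0$ and $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. It satisfies *data processing* if it does not increase when the same channel is applied to both arguments. The axioms of [2] are as follows.

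- **(I)** $D$ is jointly continuous on its domain.
- **(II)** $D$ is invariant under simultaneous unitary conjugation.
- **(III)** $D(1\|\tfrac12)=\log2$.
- **(IV)** $D(\rho\|\sigma)\ge0$ if $\rho\ge\sigma$, and $D(\rho\|\sigma)\le0$ if $\rho\le\sigma$.
- **(V)** $D$ is additive under tensor products.
- **(VI)** For one continuous, strictly monotone $g$, the value of $g\circ D$ on a subnormalized direct sum is the average of its values on the summands, weighted by the traces of their first arguments.

By Rényi's argument [1, Thm. 3], $D(a\|b)=\log(a/b)$ for scalars, and $g$ can be taken to be $e^{(\alpha-1)x}$, or $x$ for $\alpha=1$. As in [1, 2], we consider positive orders only. The following definition collects the resulting algebraic structure. It assumes neither continuity nor (IV).

**Definition 1 (Rényi functional).** Let $\alpha\in(0,\infty)$. Put $Q(0,\sigma)=0$, and otherwise

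$$Q(\rho,\sigma)=\begin{cases}\operatorname{Tr}[\rho]\,e^{(\alpha-1)D(\rho\|\sigma)}&\alpha\ne1,\\ \operatorname{Tr}[\rho]\,D(\rho\|\sigma)&\alpha=1.\end{cases}$$

We call $D$ a *Rényi functional of order $\alpha$* if

- (a) $D$ is invariant under simultaneous conjugation by isometries;
- (b) $D$ is additive under tensor products, and $D(a\|b)=\log(a/b)$ for scalars;
- (c) $Q(\rho\oplus\tau,\sigma\oplus\omega)=Q(\rho,\sigma)+Q(\tau,\omega)$.

On commuting pairs such a functional is the classical Rényi divergence $D_\alpha$. The main examples for $\alpha\neq1$ are the $\alpha$-$z$ divergences $D_{\alpha,z}$, given for $0<z<\infty$ by

$$Q_{\alpha,z}(\rho,\sigma)=\operatorname{Tr}\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big].$$

The sandwiched divergence is $\widetilde D_\alpha=D_{\alpha,\alpha}$. We write $\widetilde D_1(\rho\|\sigma)=\operatorname{Tr}[\rho(\log\rho-\log\sigma)]/\operatorname{Tr}\rho$ for Umegaki's relative entropy.

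Several arguments need only a consequence of (c). We call $D$ *admissible* if it satisfies (a) and (b) and is unchanged by two operations: deleting a direct summand $(0,\omega)$, and replacing a direct summand $(\tau,\omega)$ by $(\tau\otimes\mathbb 1_m/m,\ \omega\otimes\mathbb 1_m/m)$. Every Rényi functional is admissible.

### 2. Order, mixing and continuity

The classical divergences have two further properties.

- **(M) Monotonicity:** $D(\rho\|\sigma')\le D(\rho\|\sigma)$ whenever $\sigma'\ge\sigma$.
- **(C) Quasi-convexity:** $D(\lambda\rho+(1-\lambda)\tau\|\sigma)\le\max\{D(\rho\|\sigma),D(\tau\|\sigma)\}$ for states $\rho,\tau$ and $\lambda\in[0,1]$.

For a Rényi functional $D(\rho\|\rho)=0$, so (M) strengthens (IV).

Axiom (I) needs care, because for $\alpha\ge1$ it fails even classically. The distributions $(1-\frac1k,\frac1k)$ and $(1-e^{-k^2},e^{-k^2})$ have a common limit, but their divergence tends to infinity. We can ask that there be no *additional* discontinuities. Let $D^{\mathbb M}_\alpha(\rho\|\sigma)$ be the supremum, over all measurements, of the classical divergence $D_\alpha$ of the outcome distributions.

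- **(I′) Continuity relative to measurements:** If pairs of states $(\rho_k,\sigma_k)$ converge to $(\rho,\sigma)$ within the domain, and $D^{\mathbb M}_\alpha(\rho_k\|\sigma_k)\to D^{\mathbb M}_\alpha(\rho\|\sigma)$, then $D(\rho_k\|\sigma_k)\to D(\rho\|\sigma)$.

For $\alpha<1$ this is the same as (I). Indeed, by Hölder's inequality, $\sum_xp_x^\alpha q_x^{1-\alpha}$ changes by at most $\|p-p'\|_1^\alpha+\|q-q'\|_1^{1-\alpha}$ when $(p,q)$ is replaced by $(p',q')$. So $D_\alpha^{\mathbb M}$ is continuous on the domain.

## III. Overview of Results

### A. When the Axioms Imply Data Processing

Proposition 1 of [2] shows that data processing is equivalent to *joint* convexity or concavity of $Q$. It turns out that the two arguments can be examined separately.

**Theorem 1 (Data processing).** *For a Rényi functional $D$ of order $\alpha>0$, the following are equivalent.*

1. *$D$ satisfies data processing.*
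2. *$D$ satisfies* (M) *and* (C).

*If $\alpha<1$, they are also equivalent to:*

3. *$Q$ is non-decreasing in each argument for the operator order.*

The last statement is a counterpart, for trace functionals, of the fact that operator monotone functions on $(0,\infty)$ are operator concave. Neither half of statement 2 can be dropped. For $\frac12<\alpha<1$, the divergence $D_{\alpha,1-\alpha}$ satisfies (I)–(VI) and (M). For $\alpha<\frac12$, the sandwiched divergence satisfies (C). Both violate data processing, as is known [19] and as follows again from Theorem 3.

Theorem 1 comes from a self-improvement principle. A *twirl* on a space $\bigoplus_\mu V_\mu\otimes W_\mu$, with block projections $P_\mu$, is the channel

$$\mathcal T(X)=\bigoplus_\mu\operatorname{Tr}_{W_\mu}[P_\mu XP_\mu]\otimes\frac{\mathbb 1_{W_\mu}}{\dim W_\mu}.$$

**Proposition 2.** *Let $D$ be admissible. Suppose that*

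$$D(\mathcal T(\rho)\|\mathcal T(\sigma))\le D(\rho\|\sigma)+\delta(d)$$

*for all pairs of states in the domain and all twirls in every dimension $d$, where $\delta(d)=O(d^\varepsilon)$ for every $\varepsilon>0$. Then $D$ satisfies data processing for all channels.*

As a by-product, Section IV.B derives data processing for Umegaki's relative entropy and for the full known range of $\alpha$-$z$ divergences from one-variable operator inequalities. Those results are due to Lieb, Lindblad, Hiai, Frank and Lieb, Beigi, and Zhang, among others; see [19] for the history.

### B. The Continuous Solutions

**Theorem 3 (Classification).** *Let $D$ be a Rényi functional of order $\alpha>0$ that satisfies data processing. The following are equivalent.*

1. *$D$ satisfies* (I′).
2. *For some $\varepsilon>0$, $D$ is bounded on the pairs of qubit states in its domain with $D^{\mathbb M}_\alpha(\rho\|\sigma)\le\varepsilon$.*
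3. *$D$ appears in Table I.*

| Order | Divergence |
|---|---|
| $0<\alpha<1$ | $D_{\alpha,z}$ with $\max\{\alpha,1-\alpha\}\le z<\infty$ |
| $\alpha=1$ | Umegaki's relative entropy $\widetilde D_1$ |
| $1<\alpha<\infty$ | the sandwiched divergence $\widetilde D_\alpha$ |

*Table I. The Rényi functionals that satisfy data processing and* (I′).

Thus every other data-processing solution takes arbitrarily large values on qubit states that measurements can barely tell apart. This applies to the Belavkin–Staszewski relative entropy, to the geometric divergences, and to the Petz divergences of order $\alpha\in(1,2]$.

Combining the two theorems gives a characterization in which, as in Rényi's, data processing is a conclusion.

**Theorem 4 (Rényi's theorem for operators).** *A Rényi functional satisfies* (I′), (M) *and* (C) *if and only if it appears in Table I. The solutions of positive order of the unmodified axioms* (I)–(VI) *that satisfy* (M) *and* (C)*, or equivalently data processing, are exactly those in the first row.*

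### C. Two Consequences

A slightly stronger qubit condition selects the sandwiched divergence over its whole range of finite orders.

**Corollary 5.** *Let $D$ be a Rényi functional of order $\alpha\ge\frac12$ that satisfies data processing. The supremum of $D-D_\alpha^{\mathbb M}$ over pairs of qubit states in the domain is at most $\log2$ if $D=\widetilde D_\alpha$, and is infinite otherwise.*

Once the classical values are fixed, the mean axiom can be removed.

**Corollary 6.** *Let $D$ be additive, satisfy data processing, and equal $D_\alpha$ on commuting pairs. Suppose that statement 2 of Theorem 3 holds. If $\alpha\ge1$, then $D=\widetilde D_\alpha$. If $0<\alpha<1$, then on faithful states $D=\int D_{\alpha,z}\,d\mu(z)$ for a probability measure $\mu$ on $[\max\{\alpha,1-\alpha\},\infty)$ with finite mean.*

Only the last assertion uses a result of [5].

## IV. Proofs

### A. Preliminaries

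Let $\dim H=d$. By Schur–Weyl duality, one unitary brings all tensor powers of operators on $H$ into the form

$$X^{\otimes n}\cong\bigoplus_\lambda\pi_\lambda(X)\otimes\mathbb 1_{m_\lambda}.$$

Here $\pi_\lambda$, acting on $V_\lambda$, runs through the irreducible polynomial representations of $GL(H)$ of degree $n$. Define

$$H_{[n]}=\bigoplus_\lambda V_\lambda,\qquad X_{[n]}=\bigoplus_\lambda m_\lambda\pi_\lambda(X).$$

If $X$ is a state, so is $X_{[n]}$. The number $\sum_\lambda(\dim V_\lambda)^2$ is the dimension of the space of permutation-invariant operators on $H^{\otimes n}$. Therefore

$$\dim H_{[n]}\le(n+1)^{d^2}.\tag{1}$$

For admissible $D$, removing the maximally mixed factors block by block gives

$$D(\rho_{[n]}\|\sigma_{[n]})=D(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\rho\|\sigma).\tag{2}$$

**Lemma 7.** *Let $D$ and $D'$ be admissible. If $|D-D'|\le C\log d$ on pairs of states in every dimension $d$, then $D=D'$.*

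*Proof.* By (1) and (2), $n|D(\rho\|\sigma)-D'(\rho\|\sigma)|\le Cd^2\log(n+1)$ for all $n$. This gives equality on states, and (b) extends it to arbitrary traces. ∎

The next lemma compresses a partial trace along with the states.

**Lemma 8.** *Let $K=H\otimes E$. For each $n$ there are a decomposition $K_{[n]}=\bigoplus_\mu V_\mu\otimes W_\mu$ and an associated twirl $\mathcal T_n$ such that, for every operator $X$ on $K$,*

$$\mathcal T_n(X_{[n]})=\bigoplus_\mu m_\mu\pi_\mu(\operatorname{Tr}_EX)\otimes\frac{\mathbb 1_{W_\mu}}{\dim W_\mu}.$$

*Here $\pi_\mu$, $V_\mu$ and $m_\mu$ refer to $H$.*

*Proof.* The group $GL(H)$ acts on $K_{[n]}$ by $g\mapsto\bigoplus_\lambda\pi_\lambda(g\otimes\mathbb 1_E)$. This action is polynomial of degree $n$ and unitary on $U(H)$. It is therefore unitarily equivalent to $\bigoplus_\mu\pi_\mu(g)\otimes\mathbb 1_{W_\mu}$.

Put $Z_\mu=\operatorname{Tr}_{W_\mu}[P_\mu X_{[n]}P_\mu]$ and $X_H=\operatorname{Tr}_EX$. For all $g$,

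$$\sum_\mu\operatorname{Tr}[Z_\mu\pi_\mu(g)]=\sum_\lambda m_\lambda\operatorname{Tr}\pi_\lambda\big(X(g\otimes\mathbb 1)\big)=\big(\operatorname{Tr}[X_Hg]\big)^n=\sum_\mu m_\mu\operatorname{Tr}[\pi_\mu(X_H)\pi_\mu(g)].$$

Matrix coefficients of inequivalent irreducible representations are linearly independent, so $Z_\mu=m_\mu\pi_\mu(X_H)$. Taking $X=\mathbb 1$ shows that no $W_\mu$ is zero. ∎

**Lemma 9.** *A twirl $\mathcal T$ in dimension $d$ is a finite mixture of conjugations by unitaries that commute with its range. Moreover, $X\le d^3\,\mathcal T(X)$ for $X\ge0$.*

*Proof.* Average over the unitaries $\bigoplus_\mu\pm\mathbb 1\otimes U_\mu$, with independent uniform signs and independent uniform Weyl operators $U_\mu$. This gives $\mathcal T$.

There are at most $d$ blocks, so the pinching inequality gives $X\le d\sum_\mu P_\mu XP_\mu$. On block $\mu$, the twirl is a uniform average of at most $d^2$ conjugations, one of which is the identity. Hence $P_\mu XP_\mu\le d^2P_\mu\mathcal T(X)P_\mu$. ∎

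For a random variable $Y$ with finitely many values, put $K_r(Y)=\frac1r\log\mathbb E\,e^{rY}$ and $K_0(Y)=\mathbb E\,Y$. For a state $\rho$ and $\sigma>0$, let $Y_{\rho,\sigma}$ be the outcome of measuring the observable $-\log\sigma$ in the state $\rho$. From now on,

$$s=\frac{\alpha-1}{\alpha}.$$

**Lemma 10.** *For a state $\rho$ and $\sigma>0$ in dimension $d$,*

$$\widetilde D_\alpha(\rho\|\sigma)\le K_s(Y_{\rho,\sigma})\le\widetilde D_\alpha(\rho\|\sigma)+\log d,$$

*with equality on the left if $\rho$ is pure. Consequently $D^{\mathbb M}_\alpha\ge\widetilde D_\alpha-\log d$.*

*Proof.* For $\alpha=1$ the difference $K_0-\widetilde D_1$ is the entropy of $\rho$. For $\alpha\ne1$ let $X=\sigma^{-s/2}\rho\,\sigma^{-s/2}$. Then

$$K_s(Y_{\rho,\sigma})-\widetilde D_\alpha(\rho\|\sigma)=\frac1{1-\alpha}\log\frac{\operatorname{Tr}X^\alpha}{(\operatorname{Tr}X)^\alpha}.$$

This is the Rényi entropy of $X/\operatorname{Tr}X$. It lies in $[0,\log d]$ and vanishes if $X$ has rank one.

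Measuring in an eigenbasis of $\sigma$ does not change $Y_{\rho,\sigma}$. Applying the right-hand inequality to the measured pair gives the last claim. ∎

### B. Data Processing

*Proof of Proposition 2.* By Stinespring's theorem, (a) and (b), it suffices to consider states $\rho,\sigma$ on $K=H\otimes E$ and the partial trace over $E$. Lemma 8, admissibility and (2) give

$$nD(\rho_H\|\sigma_H)=D\big(\mathcal T_n(\rho_{[n]})\,\big\|\,\mathcal T_n(\sigma_{[n]})\big)\le nD(\rho\|\sigma)+\delta(\dim K_{[n]}).$$

By (1) the last term is $o(n)$. Divide by $n$ and let $n\to\infty$. ∎

*Proof of Theorem 1.* Assume statement 1. Forgetting the block label of a direct sum is a channel, so

$$D(\rho\|\sigma+\omega)\le D(\rho\oplus0\|\sigma\oplus\omega)=D(\rho\|\sigma).$$

This is (M). In the same way,

$$D(\lambda\rho+(1-\lambda)\tau\|\sigma)\le D\big(\lambda\rho\oplus(1-\lambda)\tau\,\big\|\,\lambda\sigma\oplus(1-\lambda)\sigma\big).$$

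By (b) and (c), the right side is a mean of $D(\rho\|\sigma)$ and $D(\tau\|\sigma)$, which gives (C).

If $\alpha<1$, then (M) says that $Q$ is non-decreasing in its second argument. For the first argument, data processing gives

$$Q(\rho+\tau,\sigma)\ge Q(\rho,(1-\eta)\sigma)+Q(\tau,\eta\sigma)\ge(1-\eta)^{1-\alpha}Q(\rho,\sigma).$$

Letting $\eta\to0$ proves statement 3.

Now assume statement 2, and let $U$ range over the unitaries of Lemma 9. Using (C), unitary invariance and (M) in turn,

$$\begin{aligned}D(\mathcal T(\rho)\|\mathcal T(\sigma))&\le\max_UD(U\rho U^\dagger\|\mathcal T(\sigma))=D(\rho\|\mathcal T(\sigma))\\&\le D(\rho\|d^{-3}\sigma)=D(\rho\|\sigma)+3\log d.\end{aligned}\tag{3}$$

Proposition 2 gives statement 1.

Finally, let $\alpha<1$ and assume statement 3. By Lemma 9,

$$Q(\mathcal T(\rho),\mathcal T(\sigma))\ge Q(d^{-3}\rho,d^{-3}\sigma)=d^{-3}Q(\rho,\sigma).$$

So Proposition 2 applies with $\delta(d)=\frac{3}{1-\alpha}\log d$. ∎

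**Data processing for the standard examples.** The following three cases include all entries of Table I.

- Let $\alpha<1$ and $z\ge\max\{\alpha,1-\alpha\}$. The powers $\alpha/z$ and $(1-\alpha)/z$ are operator monotone, and $X\mapsto\operatorname{Tr}X^z$ is monotone. Either operator can be placed in the middle of the formula for $Q_{\alpha,z}$, so statement 3 of Theorem 1 holds.
- For $\widetilde D_1$, property (M) follows from operator monotonicity of the logarithm, and (C) from concavity of the entropy.
- Let $\alpha>1$ and $\max\{\alpha/2,\alpha-1\}\le z\le\alpha$. Then $p=\alpha/z\in[1,2]$ and $q=(\alpha-1)/z\in(0,1]$. The function $F=\frac1q\log\operatorname{Tr}[\rho^p\sigma^{-q}]$ satisfies (M) and (C), because $x^p$ is operator convex and $x^{-q}$ is operator decreasing. The computation (3) therefore applies to $F$. On states, $|D_{\alpha,z}-F|\le\frac{|z-1|}{\alpha-1}\log d$, so Proposition 2 applies to $D_{\alpha,z}$.

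In particular, $D_\alpha^{\mathbb M}\le\widetilde D_\alpha$ for $\alpha\ge\frac12$.

### C. Orders Below One

We write $[a]=|a\rangle\langle a|$ for a vector $a$.

**Proposition 11.** *Let $0<\alpha<1$, and let $Q$ be a finite, nonnegative function on all pairs of positive semidefinite operators. Suppose that $Q$ is additive under direct sums, multiplicative under tensor products, non-decreasing in each argument and under channels, and equal to $a^\alpha b^{1-\alpha}$ on scalars $a,b\ge0$. If $Q$ is nonzero on one pair of distinct pure states, then $Q=Q_{\alpha,z}$ for some finite $z\ge\max\{\alpha,1-\alpha\}$.*

*Proof.* Monotonicity under channels implies invariance under isometries.

*Step 1: pure states.* For unit vectors $a,b$, the value $Q([a],[b])$ is a function $f(c)$ of $c=|\langle a|b\rangle|$. We have $f(cc')=f(c)f(c')$ and $f(0)=0$, and applying the trace as a channel gives $f\le1$. Hence $f$ is non-decreasing. It is positive at one point of $(0,1)$, and thus on all of $(0,1]$. It follows that $f(c)=c^{2z}$ on $(0,1]$ for some $z\ge0$.

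The vector $a=(1,\sqrt\eta)/\sqrt2$ satisfies $[a]\le\operatorname{diag}(1,\eta)$. Taking $\operatorname{diag}(0,1)$ as the second argument, monotonicity gives

$$\Big(\frac{1+\eta}2\Big)^\alpha\Big(\frac\eta{1+\eta}\Big)^z\le\eta^\alpha.$$

Letting $\eta\to0$ shows $z\ge\alpha$. Exchanging the arguments shows $z\ge1-\alpha$.

*Step 2: an estimate for mixed states.* Let $A=\sum_ia_i[e_i]$ and $B=\sum_jb_j[f_j]$, where $(e_i)$ and $(f_j)$ are orthonormal bases in dimension $d\ge2$. Put

$$m=\max_{i,j}\ a_i^\alpha\,b_j^{1-\alpha}\,|\langle e_i|f_j\rangle|^{2z}.$$

We claim that

$$m\le Q(A,B)\le d^{2z+1}m.\tag{4}$$

The lower bound follows from $A\ge a_i[e_i]$ and $B\ge b_j[f_j]$.

For the upper bound, choose unit vectors $u,v,u_{ij},v_{ij}\in\mathbb C^2$ with

$$\langle u|v\rangle=\frac1d,\qquad\langle u_{ij}|v_{ij}\rangle=\langle e_i|f_j\rangle.$$

In $\mathbb C^{d^2}\otimes\mathbb C^2$ define

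$$E_i=\frac1{\sqrt d}\sum_j|ij\rangle\otimes u_{ij},\qquad F_j=\frac1{\sqrt d}\sum_i|ij\rangle\otimes v_{ij}.$$

Each of the two families is orthonormal, and $\langle E_i|F_j\rangle=\langle e_i|f_j\rangle/d$. The vectors $e_i\otimes u$ and $f_j\otimes v$ have the same Gram matrix and span $\mathbb C^d\otimes\mathbb C^2$. So an isometry maps them to $E_i$ and $F_j$, respectively.

Follow this isometry by dephasing the register $|ij\rangle$. The resulting channel sends

$$A\otimes[u]\mapsto\bigoplus_{i,j}\frac{a_i}d[u_{ij}],\qquad B\otimes[v]\mapsto\bigoplus_{i,j}\frac{b_j}d[v_{ij}].$$

Therefore

$$d^{-2z}Q(A,B)=Q(A\otimes[u],B\otimes[v])\le\frac1d\sum_{i,j}a_i^\alpha b_j^{1-\alpha}|\langle e_i|f_j\rangle|^{2z}\le d\,m,$$

which proves (4).

*Step 3: removing the dimension factor.* By Section IV.B and continuity, $Q_{\alpha,z}$ satisfies the hypotheses of the proposition, with the same function $f$. So it also obeys (4), and $Q$ and $Q_{\alpha,z}$ agree up to a factor $d^{2z+1}$.

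Both are homogeneous of degree one, additive and multiplicative. Hence both satisfy $Q(A_{[n]},B_{[n]})=Q(A,B)^n$. Apply the comparison to $(A_{[n]},B_{[n]})$, take $n$-th roots, and use (1). ∎

*Proof of 2 ⇒ 3 in Theorem 3 for $\alpha<1$.* By Theorem 1, $Q$ is monotone in both arguments. Extend it to all $A,B\ge0$ by

$$\overline Q(A,B)=\inf_{\eta>0}Q(A,B+\eta\mathbb 1).$$

On the original domain $\overline Q=Q$. Indeed, the kernel of $B$ contributes nothing there, and on the support of $B$ we have $B\le B+\eta\mathbb 1\le(1+O(\eta))B$.

The extension is clearly monotone and additive, and has the required scalar values. It is multiplicative because

$$B\otimes B'+\eta^2\mathbb 1\le(B+\eta\mathbb 1)\otimes(B'+\eta\mathbb 1)\le B\otimes B'+O(\eta)\mathbb 1.$$

It is non-decreasing under a channel $\mathcal E$ because $\mathcal E(B+\eta\mathbb 1)\le\mathcal E(B)+O(\eta)\mathbb 1$.

Take distinct but close qubit states $[a],[b]$, and let $\sigma_\eta=([b]+\eta\mathbb 1)/(1+2\eta)$. Since $\sum_xp_x^\alpha q_x^{1-\alpha}\ge1-\frac12\|p-q\|_1$, we have $D_\alpha^{\mathbb M}([a]\|\sigma_\eta)\le\varepsilon$ for all small $\eta$. By statement 2, $D([a]\|\sigma_\eta)$ stays bounded as $\eta\to0$. This means $\overline Q([a],[b])>0$, and Proposition 11 applies. ∎

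### D. Orders One and Above

**Proposition 12.** *Let $\alpha\ge1$. Let $D$ be admissible, satisfy data processing, and equal $D_\alpha$ on commuting pairs. If statement 2 of Theorem 3 holds, then $D=\widetilde D_\alpha$.*

*Proof.* As in the proof of Theorem 1, $D$ satisfies (M). Here $s\in[0,1)$.

*Step 1: pure first arguments.* Let $\psi$ be a unit vector, and let $\sigma>0$ have spectral projections $\Pi_j$. The vectors $\Pi_j\psi$ span a $\sigma$-invariant subspace containing $\psi$. By admissibility, its complement can be deleted. So $D([\psi]\|\sigma)$ depends only on the law of $Y=Y_{[\psi],\sigma}$, and we denote it by $\Phi(Y)$. Every finitely supported law occurs.

By (b), $\Phi$ is additive over independent sums, and $\Phi(c)=c$ for constants.

It is also monotone for stochastic dominance. If $Y'$ dominates $Y$, couple them on a finite probability space so that $Y\le Y'$. Take $\psi=\sum_x\sqrt{\Pr(x)}\,|x\rangle$ and apply (M) to the diagonal operators $e^{-Y}\ge e^{-Y'}$.

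*Step 2: the qubit hypothesis.* For $y>0$, let $B(y,w)$ equal $y$ with probability $w$ and $0$ otherwise. Consider

$$\psi=(\sqrt{1-w},\sqrt w),\qquad\sigma=\frac{\operatorname{diag}(1,e^{-y})}{1+e^{-y}}.$$

Then $D([\psi]\|\sigma)\ge\Phi(B(y,w))$. By Lemma 10,

$$D^{\mathbb M}_\alpha([\psi]\|\sigma)\le\widetilde D_\alpha([\psi]\|\sigma)=K_s(B(y,w))+\log(1+e^{-y})\le wye^{sy}+e^{-y}.$$

So there is a constant $C\ge0$ with

$$\Phi(B(y,w))\le C\qquad\text{whenever}\qquad wye^{sy}+e^{-y}\le\varepsilon.\tag{5}$$

*Step 3: $\Phi\le K_s$.* Fix $r>s$, and choose $\theta>1$ with $s\theta<r$. Put

$$y_k=\theta^ky_0,\qquad w_k=e^{-ry_{k-1}}\qquad(k\ge1).$$

Then $w_ky_ke^{sy_k}=\theta y_{k-1}e^{-(r-s\theta)y_{k-1}}$. If $y_0$ is large enough, (5) therefore applies to every $B_k=B(y_k,w_k)$. We take the $B_k$ independent.

Given $Y$, subtract a constant so that $K_r(Y)=0$. Let $S_n$ be a sum of $n$ independent copies of $Y$. Markov's inequality gives $\Pr(S_n>y)\le e^{-ry}$. Choose $L=O(\log n)$ with $y_L\ge\max S_n$.

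We claim that $Z=y_0+B_1+\dots+B_L$ stochastically dominates $S_n$. For $y<y_0$ we have $\Pr(Z>y)=1$, and for $y\ge y_L$ we have $\Pr(S_n>y)=0$. For $y_{k-1}\le y<y_k$ with $1\le k\le L$,

$$\Pr(Z>y)\ge\Pr(B_k=y_k)=e^{-ry_{k-1}}\ge\Pr(S_n>y).$$

This proves the claim. Hence

$$n\Phi(Y)=\Phi(S_n)\le\Phi(Z)\le y_0+CL=O(\log n),$$

so $\Phi(Y)\le0=K_r(Y)$. Undoing the shift and letting $r\downarrow s$ gives $\Phi\le K_s$.

*Step 4: mixed states.* Let $\rho,\sigma$ be states. Restricting to the support of $\sigma$, assume $\sigma>0$ in dimension $d$. Let $\psi$ purify $\rho$ on an additional $d$-dimensional system. Data processing, Step 3 and Lemma 10 give

$$D(\rho\|\sigma)\le D\big([\psi]\,\big\|\,\sigma\otimes\mathbb 1/d\big)\le K_s(Y_{\rho,\sigma})+\log d\le\widetilde D_\alpha(\rho\|\sigma)+2\log d.$$

Conversely, data processing and Lemma 10 give $D\ge D_\alpha^{\mathbb M}\ge\widetilde D_\alpha-\log d$. Lemma 7 completes the proof. ∎

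### E. Continuity and Proof of the Classification

*Proof of Theorem 3.* Sections IV.C and IV.D prove 2 ⇒ 3.

*1 ⇒ 2.* Otherwise there are qubit pairs with $D^{\mathbb M}_\alpha(\rho_k\|\sigma_k)\to0$ and $D(\rho_k\|\sigma_k)\to\infty$. Pass to a subsequence converging to some $(\rho,\sigma)$. The classical divergence is lower semicontinuous and is positive on distinct distributions, so $\rho=\sigma$. Both $D$ and $D_\alpha^{\mathbb M}$ vanish at $(\rho,\rho)$. This contradicts (I′).

*3 ⇒ 1.* For $\alpha<1$, the function $Q_{\alpha,z}$ is continuous everywhere and positive on the domain. So let $\alpha\ge1$, and let $(\rho_k,\sigma_k)\to(\rho,\sigma)$ be as in (I′).

Let $P_k$ project onto the eigenvectors of $\sigma_k$ whose eigenvalues exceed half the smallest positive eigenvalue of $\sigma$. Then $P_k$ converges to the support projection of $\sigma$. Let $e_i$ be the remaining orthonormal eigenvectors of $\sigma_k$, with eigenvalues $q_i$, and put $p_i=\langle e_i|\rho_k|e_i\rangle$. These numbers depend on $k$ and tend to zero. If $q_i=0$ then $p_i=0$, and we omit such terms from sums.

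Write $\varphi(p,q)=p^\alpha q^{1-\alpha}$ if $\alpha>1$ and $\varphi(p,q)=p\log(p/q)$ if $\alpha=1$, with $\varphi(0,q)=0$. Put $T_k=\sum_i\varphi(p_i,q_i)$. Let $Q^{\mathbb M}$ be the supremum over measurements of the sum of $\varphi$ over the outcomes.

Given a measurement $\{M_x\}$, apply the measurement $\{P_kM_xP_k\}\cup\{[e_i]\}$ to $(\rho_k,\sigma_k)$. Lower semicontinuity of $\varphi$ gives

$$Q^{\mathbb M}(\rho_k,\sigma_k)\ge\sum_x\varphi(\operatorname{Tr}M_x\rho,\operatorname{Tr}M_x\sigma)+T_k-o(1).$$

By hypothesis the left side tends to the finite number $Q^{\mathbb M}(\rho,\sigma)$. Since $\{M_x\}$ is arbitrary, $\limsup_kT_k\le0$.

If $\alpha>1$, each term of $T_k$ tends to zero. For $X_k=\sigma_k^{-s/2}\rho_k\sigma_k^{-s/2}$ we obtain

$$\operatorname{Tr}[(\mathbb 1-P_k)X_k]=\sum_i\varphi(p_i,q_i)^{1/\alpha}\to0.$$

Also $P_kX_kP_k\to X=\sigma^{-s/2}\rho\,\sigma^{-s/2}$. As $X_k\ge0$, its off-diagonal blocks tend to zero too. Hence $X_k\to X$ and $\operatorname{Tr}X_k^\alpha\to\operatorname{Tr}X^\alpha$.

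If $\alpha=1$, then $\sum_ip_i\log p_i\to0$, so the nonnegative sum $-\sum_ip_i\log q_i$ tends to zero. Hence

$$\widetilde D_1(\rho_k\|\sigma_k)=\operatorname{Tr}[\rho_k\log\rho_k]-\operatorname{Tr}[\rho_kP_k\log\sigma_k]-\sum_ip_i\log q_i\ \longrightarrow\ \widetilde D_1(\rho\|\sigma).\qquad∎$$

*Proof of Theorem 4.* All entries of Table I satisfy data processing, by Section IV.B. The first claim thus follows from Theorems 1 and 3.

For the second, (I) forces $\alpha<1$ by the example in Section II, and it then coincides with (I′). Conversely, the divergences in the first row are continuous Rényi functionals, and they satisfy (IV) by (M). ∎

### F. Proof of the Corollaries

*Proof of Corollary 5.* The bound $\log2$ is Lemma 10. If the supremum is finite, statement 2 of Theorem 3 holds, so $D$ appears in Table I.

It remains to exclude $D_{\alpha,z}$ with $\frac12\le\alpha<1$ and $z>\alpha$. Take qubit vectors with $|\langle a|b\rangle|=c\in(0,1)$, and $\sigma_\eta$ as in Section IV.C. On the pair $([a],\sigma_\eta)$,

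$$D_{\alpha,z}-D_\alpha^{\mathbb M}\ \ge\ D_{\alpha,z}-\widetilde D_\alpha\ \longrightarrow\ \frac{2(z-\alpha)}{1-\alpha}\log\frac1c\qquad(\eta\to0).$$

The limit is unbounded as $c\to0$. ∎

*Proof of Corollary 6.* We first check that $D$ is admissible. Isometries and the insertion of a maximally mixed factor can be reversed by channels, so they leave $D$ unchanged. For $c=\operatorname{Tr}\omega/\operatorname{Tr}\sigma$, channels convert $(\rho\oplus0,\sigma\oplus\omega)$ and $(\rho\oplus0,\sigma\oplus c\sigma)$ into each other. The latter pair is the tensor product of $(\rho,\sigma)$ with a commuting pair of divergence zero. So $D$ is admissible, and Proposition 12 settles $\alpha\ge1$.

For $\alpha<1$ we use [5, Prop. 2.3]. It states that, on faithful states, an additive data-processing extension of $D_\alpha$ has the form

$$D=\int\frac{\log Q}{\alpha-1}\,d\nu(Q).$$

Here $\nu$ is a Borel probability measure, for pointwise convergence, on the strictly positive functions $Q$ of positive definite pairs that are additive under direct sums, multiplicative, non-decreasing under channels, and equal to $a^\alpha b^{1-\alpha}$ on scalars.

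Each such $Q$ is superadditive and homogeneous, hence monotone. By the estimates in Section IV.C, its extension $\inf_\eta Q(A+\eta\mathbb 1,B+\eta\mathbb 1)$ has the structural properties required in Proposition 11. So either $Q=Q_{\alpha,z(Q)}$ with $z(Q)\ge\max\{\alpha,1-\alpha\}$, or the extension vanishes on all pairs of distinct pure states. In the second case put $z(Q)=\infty$.

Take qubit vectors $a,b$ with overlap $c<1$ close to one, and evaluate on the faithful states

$$\frac{[a]+\eta\mathbb 1}{1+2\eta},\qquad\frac{[b]+\eta\mathbb 1}{1+2\eta}.$$

As $\eta\to0$, the nonnegative integrand tends to $\frac{2z(Q)}{1-\alpha}\log\frac1c$, so $z$ is measurable. By hypothesis the integral stays bounded. Fatou's lemma gives $\int z(Q)\,d\nu(Q)<\infty$, and we take $\mu$ to be the distribution of $z(Q)$. ∎
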